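# Benign Overfitting with Feature Learning in Gradient-Based Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The networks used in meta learning are large enough to memorize their meta training labels, yet they adapt well to new tasks. Existing proofs of this "benign overfitting" keep the features fixed. We prove it for one-step MAML on a nonlinear two-layer network with a zero-initialized head, meta-trained by unregularized gradient flow from random weights. When noisy regression tasks share an unknown low-dimensional subspace of $\mathbb R^d$, it suffices to have $d^{1+\gamma}$ tasks, for any small $\gamma>0$, with polylogarithmically many examples each. As $d\to\infty$, the meta training loss tends to zero and the meta testing risk tends to the noise variance. On the same problem, MAML and iMAML with any fixed feature map are asymptotically no better than predicting zero, however many tasks they see. The main step holds for general nonlinear tasks: if the network has learned the tasks before memorization begins, then memorizing the noise does not undo what it has learned.

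## 1 Introduction

Gradient-based meta learning uses many related tasks to find an initial model that can be adapted to a new task from a few examples. The standard methods are MAML [10] and its implicit variant iMAML [20]. They are run on heavily overparameterized networks, and experiments attribute much of their success to the features that these networks learn [19].

Chen, Lu and Chen [6] asked if and when overparameterized MAML overfits benignly. They gave sufficient spectral conditions for linear models, and proposed random features and neural tangent kernels as a route to nonlinear ones. All of these models have fixed features, which is a serious restriction. If the task parameters are centered, changing the initialization of such a model cannot improve its few-shot risk (see Proposition 1 and [21]). To explain the behavior of networks, one has to follow a nonconvex training process through both feature learning and overfitting. This leads to our question:

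> *Can a nonlinear network, meta-trained from random weights, learn the features that its tasks share, go on to memorize the label noise, and keep what it has learned?*

We show that it can, and we identify the mechanism.

### 1.1 Prior art

**Benign overfitting analysis.** For linear regression, benign overfitting is governed by the covariance spectrum [2]. The predictor splits into a simple part that generalizes and a spiky part that absorbs noise [3]. Regression results for gradient-trained nonlinear networks work in the kernel regime [12, 17]. Results with feature learning concern classification with nearly orthogonal samples [5, 11, 25].

The closest mechanism to ours is due to Zhou and Ge [27], following the hybrid interpolator of [18]. For sparse linear regression, they design the parameterization $v+\lambda(w^{\odot2}-u^{\odot2})$, whose quadratic part learns the signal before its linear part fits the noise. For two-layer networks in a different scaling, the non-rigorous analysis of Montanari and Urbani [16] predicts that overfitting follows feature learning and then erodes the features.

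**Meta learning.** MAML and its head-only variant ANIL provably learn representations with two-layer linear networks, given fresh tasks at every step [8] or infinitely many tasks [26]. Multi-task feature learning with ReLU networks is established in [9]. These works do not study the fitting of label noise.

**Generalization of meta learning.** Overparameterized linear MAML has been analyzed for the minimum-norm solution [6, 14] and for SGD [13]. Table 1 compares the closest results.

*Table 1: Comparison with related work.*

| Work | Problem | Predictor | Learns features | Fits the noise |
|---|---|---|---|---|
| [6, 14] | meta regression | linear | no | yes |
| [8, 26] | meta regression | linear network | yes | no |
| [12, 17] | regression | kernel-regime network | no | yes |
| [27] | sparse regression | linear, reparameterized | selects coordinates | yes |
| This work | meta regression | nonlinear network | yes | up to vanishing error |

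### 1.2 This work

To our knowledge, this is the first proof of benign overfitting for a meta learner that learns a shared representation.

**Technical challenges.**

**T1)** The linearization of the network fails on our problem, so training cannot be reduced to a kernel method.

**T2)** The same tasks are reused throughout training. Memorization takes much longer than learning, and during it the empirical gradient is dominated by noise.

**T3)** A random neuron has overlap $d^{-1/2}$ with the shared subspace. With nearly $d$ tasks, this is far below the error of uniform convergence.

**Contributions.**

**C1)** We prove benign overfitting for nonlinear MAML from random initialization, with a nearly linear number of tasks (Theorem 1).

**C2)** For general tasks, we bound the risk after memorization by the risk before it (Theorem 2). The part of the network that is linear in the weight change memorizes the noise and is almost invisible on new tasks. The nonlinear remainder does the predicting and is too simple to memorize.

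**C3)** We show that fixed features and linearized training both fail, and that the inner step size must be large enough for overfitting to occur at all (Proposition 1).

## 2 Problem Formulation and Methods

**Problem setup.** A task is a random function $g:\mathbb R^d\to\mathbb R$. It comes with $N$ support examples $(x_n,y_n)_{n=1}^N$ and one query example $(x_0,y_0)$. Each label is $g(x_n)$ plus noise. We write
$$z=\big(g,x_0,(x_n,y_n)_{n=1}^N\big),\qquad f^\star(z)=g(x_0).$$
Meta training uses $M$ independent tasks $z_1,\dots,z_M$, with query labels $f^\star(z_m)+\xi_m$. The learner sees only inputs and labels.

**Methods.** The network is $x\mapsto\sum_{j=1}^p\vartheta_j\psi(w_j^\top x)$, with meta parameter $W=[w_1,\dots,w_p]$. The head $\vartheta$ starts from zero on every task, as in [15]. MAML takes one gradient step of size $\alpha$ on half the mean squared support error. At $\vartheta=0$ the gradient in $W$ vanishes, so the adapted network predicts
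$$f_W(z)=\alpha\sum_{j=1}^p\phi(w_j;z),\qquad \phi(w;z)=\psi(w^\top x_0)\,h(w),\qquad h(w)=\frac1N\sum_{n=1}^Ny_n\psi(w^\top x_n).\tag{1}$$

With residuals $r_m(W)=f^\star(z_m)+\xi_m-f_W(z_m)$, the meta training loss and the excess risk are
$$\mathcal L(W)=\frac1M\sum_{m=1}^Mr_m(W)^2,\qquad \mathcal E(W)=\mathbb E_z\big(f_W(z)-f^\star(z)\big)^2.$$
Thus $\mathcal E$ is the meta testing risk minus the noise variance. It dominates the excess risk over the best meta parameter, which is the criterion in [6].

The initial columns $w_j^0$ are independent $\mathcal N(0,I_d/d)$ vectors. Meta training follows the exact meta gradient:
$$\dot w_j=-\frac1{2\alpha}\nabla_{w_j}\mathcal L(W_t)=\frac1M\sum_{m=1}^Mr_m(W_t)\nabla\phi(w_j;z_m).\tag{2}$$

## 3 Main Results: Benign Overfitting with Learned Features

### 3.1 Meta regression setting

Define
$$\mu=\alpha p,\qquad \tau=\frac{MN}{\mu d},\qquad \delta=\sqrt{\frac dM}+\frac{\mu}{\sqrt d}.$$
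Here $\mu$ is the effective inner step size, $\tau$ will be the time scale of memorization, and $\delta$ is an error parameter.

**Assumption 1 (Activation).** The function $\psi$ is odd and $C^3$. It and its first three derivatives are bounded, and $\bar c=\mathbb E_{\zeta\sim\mathcal N(0,1)}\psi'(\zeta)\ne0$.

**Assumption 2 (Data).** The inputs are $\mathcal N(0,I_d)$ and the noises are $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. They are independent of each other and of $g$. The subGaussian norm of $g(x_0)$ is bounded by a constant.

**Assumption 3 (Overparameterized scaling).** We have $\log^2d\le N\le\sqrt d$, $\ 1\le\mu\le\sqrt d$, $\ \mu d\le M\le d^{3/2}$ and $d^2\le p\le d^{\log d}$.

**Assumption 4 (Shared representation).** We have $g(x)=x^\top B\beta$. The unknown matrix $B\in\mathbb R^{d\times k}$ has orthonormal columns, and $k$ is fixed. The task vector $\beta$ is bounded by a constant, with mean zero and covariance $I_k/k$.

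Assumption 1 covers $\tanh$, $\operatorname{erf}$ and $\sin$. Assumption 4 is the shared-subspace model of [8, 26] with an isotropic prior.

We write $X\lesssim Y$, or $X=\widetilde O(Y)$, if $|X|\le(\log d)^CY$ for large $d$. Constants depend only on those in Assumptions 1, 2 and 4. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$.

### 3.2 Main results

**Definition 1 (Benign overfitting).** Meta training overfits benignly at times $t=t(d)$ if $\mathcal L(W_t)\to0$ and $\mathcal E(W_t)\to0$ in probability.

The true predictor has training loss about $\sigma^2$, so the first limit means that essentially all the query noise has been fitted.

**Theorem 1 (Benign overfitting of MAML).** *Under Assumptions 1, 2 and 4, there are constants $C_0,C_1\ge2$ with the following property. Fix $\gamma\in(0,\frac12)$ and let $\nu=\frac17\min\{\frac\gamma2,\frac12-\gamma\}$. Suppose that*
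$$M=\lceil d^{1+\gamma}\rceil,\qquad N\ge(\log d)^{C_0},\qquad d^{C_1}\le p\le d^{\log d},$$
*and that $\alpha$ is chosen so that $N^2\le\tau\le d^\nu$. Then w.h.p., for all $t\in[\tau\log^2d,\,N\tau]$,*
$$\mathcal L(W_t)\lesssim\frac1N,\qquad \mathcal E(W_t)\lesssim\frac{t}{N\tau}.$$
*In particular, overfitting is benign throughout $\tau\log^2d\le t\le\tau\sqrt N$.*

The next result needs neither linear tasks nor a shared subspace.

**Theorem 2 (Memorization preserves what was learned).** *Under Assumptions 1–3, there is a constant $c_0>0$ such that w.h.p. the following holds for all $0\le s\le t\le d$. With*
$$\epsilon=\mathcal E(W_s)+\frac{sN}{\tau}+(1+t)^4\delta,$$
*we have*
$$\mathcal L(W_t)\lesssim e^{-c_0(t-s)/\tau}+\frac{MN}{d^2}+\epsilon,\qquad \mathcal E(W_t)\lesssim\Big(1+\frac t\tau\Big)\epsilon.$$

**Remark 1.** Theorem 2 makes no assumption on how the network reached its risk at time $s$. Over the next $\tau\log^2d$ units of time, its training loss falls to about that excess risk, and its excess risk grows by at most logarithmic factors, apart from the displayed error terms.

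**Proposition 1 (What is needed).** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) Consider any method that predicts $F_0+\sum_{n=1}^Ny_nF_n$, where the $F_n$ are functions of $x_0,\dots,x_N$ and only $F_0$ depends on the meta training data. For uniformly random $B$, its expected excess risk is at least $1-N/d$, for every $M$.*

*(b) In the setting of Theorem 1, replace $f_W$ by its linearization at $W_0$. Then w.h.p. the excess risk along gradient flow is $1+o(1)$ for all $t\le N\tau$.*

*(c) Take $M,N$ as in Theorem 1 and any $\mu>0$. Then w.h.p. every $W$ with column norms at most $d^2$ has $\mathcal L(W)\ge\sigma^2-o(1)-\widetilde O(\mu\sqrt{d/M})$.*

### 3.3 Examples and discussion

**Example 1 (Few shots).** Take $\psi=\tanh$, $N=\lceil(\log d)^{C_0}\rceil$ and $\alpha=M/(Ndp)$, so that $\tau=N^2$. The subspace is learned by time $O(\log d)$. At time $N^2\log^2d$, both $\mathcal L$ and $\mathcal E$ are $\widetilde O(1/N)$. Up to logarithms, this is the excess risk of least squares on the support set when $B$ is known.

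**Example 2 (Pure noise).** Keep these parameters and let $g=0$. Theorem 2 with $s=0$ shows that the same procedure fits labels that are pure noise.

**Connection to fixed features.** For a model that is linear in its parameters, MAML and iMAML produce predictions that are affine in the initialization and the support labels. Proposition 1(a) therefore covers them for every fixed feature map and every prespecified choice of hyperparameters. This includes random features and neural tangent features. The zero predictor has excess risk $1$, so these methods gain essentially nothing.

**Role of the data and the step size.** Our inputs are isotropic. In that case the spectral condition of [6] cannot hold, since it needs $d\ll MN$ together with $MN<d$. Here the network supplies the directions that absorb noise, and the inner step size controls when they are used. If $\mu$ is well below $\sqrt{M/d}$, the network cannot overfit. In the range of Theorem 1 it can, but only after it has learned.

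## 4 Proof Outline

For functions of a task, $\|\cdot\|_P$ is the $L^2$ norm over a fresh task and $\|\cdot\|_M$ is the root mean square over the training tasks. We use the latter for vectors in $\mathbb R^M$ too. On $d\times p$ matrices, $\|\cdot\|$ is the operator norm and $|V|=\sqrt\alpha\|V\|_{\rm F}$. Define
$$J_WV(z)=\alpha\sum_jv_j^\top\nabla\phi(w_j;z),\qquad \Psi_b(w)=\frac1M\sum_mb_m\phi(w;z_m).$$
The adjoint $J_W^*b$, taken for $|\cdot|$ and $\|\cdot\|_M$, has columns $\nabla\Psi_b(w_j)$. So (2) reads $\dot W=J_W^*r$.

Write $f_0=f_{W_0}$, $J_0=J_{W_0}$ and $\Delta=W-W_0$, and define the remainder $Q_W$ by
$$f_W=f_0+J_0\Delta+Q_W.\tag{3}$$
Call $W$ *admissible* if its columns have norm at most $d^2$. Put $\|\nabla^2\Psi\|_\infty=\sup_{\|w\|\le d^2}\|\nabla^2\Psi(w)\|$.

As in [27], we compare training with a linear model fitted to the noise alone. Its kernel matrix, residual and velocity are
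$$K=J_0J_0^*,\qquad \xi_t=e^{-tK}\xi,\qquad D_t=J_0^*\xi_t.$$
Lemmas 1–3 hold w.h.p. under Assumptions 1–3.

**Lemma 1 (The linear term memorizes).** *For all $V$ and $t\ge0$,*
$$\|f_0\|_P+\|f_0\|_M\lesssim\delta,\qquad \|J_0V\|_P\lesssim\sqrt{\mu/d}\,|V|,\qquad \|K\|\lesssim\frac1\tau,\qquad \|\xi_t\|_M^2\lesssim e^{-c_0t/\tau}+\frac{MN}{d^2}.$$

The remainder has low complexity, an idea used for quadratic expansions of networks in [1]. Under Assumption 4, write $F_Z(z)=x_0^\top Z\beta$ for $Z\in\mathbb R^{d\times k}$.

**Lemma 2 (The remainder generalizes).** *Let $W$ be admissible with $|\Delta|^2\lesssim T$, where $T\ge1$. Let $F$ be $f^\star$, or $F_Z$ with $\|Z\|\lesssim1$. Then*
$$\mathcal E(W)\lesssim\|f^\star-Q_W\|_M^2+T^2\delta,\qquad \|f_W-F\|_M^2\lesssim\|f_W-F\|_P^2+\frac N\tau|\Delta|^2+T^2\delta.$$

The central estimate says that the two parts barely interact, although $J_W-J_0$ may be much larger than $J_0$ in operator norm.

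**Lemma 3 (Decoupling).** *For all $t\le d$, $\ \|\nabla^2\Psi_{\xi_t}\|_\infty\lesssim\delta$. Moreover, for all $W$ as in Lemma 2,*
$$|(J_W-J_0)^*\xi_t|^2\lesssim T\delta^2,\qquad \|(J_W-J_0)D_t\|_M^2\lesssim T^2\delta.$$

An energy inequality turns these lemmas into Theorem 2. It remains to show that learning comes first.

**Lemma 4 (Feature learning).** *In the setting of Theorem 1, w.h.p. there is $s\le C\log d$ with*
$$\mathcal E(W_s)\lesssim1/N,\qquad \|\bar c^2\alpha W_sW_s^\top-BB^\top\|\lesssim N^{-1/2}.$$

Its proof separates signal and nuisance directions, as in [22]. Challenge T3 is handled by a leave-one-out argument in the spirit of [7], in which we leave out a neuron.

## 5 Conclusions and Limitations

Nonlinear MAML can learn a representation and then overfit without losing it, on a problem where MAML with fixed features fails. The explanation is a separation of time scales, together with weak interaction between the linear and nonlinear parts of the network.

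Our training loss vanishes as $d\to\infty$. We do not prove exact interpolation at fixed $d$, and we do not control the risk as $t\to\infty$. The analysis uses Gaussian inputs, continuous time, a zero head, one query per task and a large polynomial width. Theorem 2 applies to nonlinear tasks, but the learning phase is proved only for linear ones.

## References

[1] Y. Bai, J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[3] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[5] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.

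[6] L. Chen, S. Lu, T. Chen. Understanding benign overfitting in gradient-based meta learning. NeurIPS, 2022.

[7] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.

[8] L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.

[9] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML, 2024.

[10] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[11] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.

[12] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

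[13] Y. Huang, Y. Liang, L. Huang. Provable generalization of overparameterized meta-learning trained with SGD. NeurIPS, 2022.

[14] P. Ju, Y. Liang, N. Shroff. Theoretical characterization of the generalization performance of overfitted meta-learning. ICLR, 2023.

[15] C.-H. Kao, W.-C. Chiu, P.-Y. Chen. MAML is a noisy contrastive learner in classification. ICLR, 2022.

[16] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[17] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

[18] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE JSAIT, 2020.

[19] A. Raghu, M. Raghu, S. Bengio, O. Vinyals. Rapid learning or feature reuse? ICLR, 2020.

[20] A. Rajeswaran, C. Finn, S. Kakade, S. Levine. Meta-learning with implicit gradients. NeurIPS, 2019.

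[21] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[22] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[24] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[25] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. ICLR, 2024.

[26] O. Yüksel, E. Boursier, N. Flammarion. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.

[27] M. Zhou, R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. ICML, 2023.

---

# Supplementary Material

The auxiliary Lemmas 5–7 in Appendix E use only Appendix A and may be read first.

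## A Notations

Assumption 3 gives
$$\mu d/M=N/\tau\le1,\qquad \mu/d\le1/\tau,\qquad \sqrt{\mu/d}\le\delta\le2.$$
Union bounds over neurons use tail probability $e^{-\log^3d}$, which costs only logarithmic factors. Since $\psi$ is odd, $\phi$ and every $\Psi_b$ are even in $w$. Their gradients are odd and vanish at zero.

**Envelopes.** For a task $z$, put $Y=1+|f^\star(z)|+\max_{n\ge1}|y_n|$ and
$$\Xi=x_0x_0^\top+\frac1N\sum_{n=1}^Nx_nx_n^\top,\qquad \|q\|_z^2=q^\top\Xi q,\qquad |V|_z^2=\alpha\sum_j\|v_j\|_z^2.$$
Differentiating (1) gives, for every $w$,
$$|\phi|\le CY,\qquad |q^\top\nabla\phi|\le CY\|q\|_z,\qquad |q^\top\nabla^2\phi\,q'|\le CY\|q\|_z\|q'\|_z.\tag{4}$$
We have $Q_W=\int_0^1(J_{W_0+u\Delta}-J_0)\Delta\,du$. Hence Cauchy–Schwarz over $j$ gives
$$|(J_W-J_0)V(z)|\le CY\min\{\sqrt\mu,|\Delta|_z\}\,|V|_z,\qquad |Q_W(z)|\le CY\sqrt\mu\,|\Delta|_z.\tag{5}$$

**Dictionary.** Let $\mathcal D$ consist of $f^\star$ and the functions $z\mapsto q^\top\nabla^2\phi(w;z)q'$, for $\|q\|,\|q'\|\le1$ and $\|w\|\le d^2$. Under Assumption 4, include also the functions $\beta_i\,x_0^\top q$. By the inequalities of Minkowski and Hölder, every element of $\mathcal D$ has $L^4$ norm at most $C$.

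A function has *weight at most $\Gamma$* if it is the integral of elements of $\mathcal D$ against a signed measure of total variation at most $\Gamma$. For admissible $W$, Taylor's formula shows that $(J_W-J_0)V$ has weight at most $|\Delta||V|$ and that $Q_W$ has weight at most $|\Delta|^2$. The function $F_Z$ has weight at most $k\|Z\|$.

## B Proof of Proposition 1

(a) Let $R=f^\star-\sum_{n\ge1}y_nF_n$. Given $B$, the meta training data and the new inputs, $R$ has mean zero and $F_0$ is constant. So the expected excess risk is at least $\mathbb ER^2$.

The vector $\theta=B\beta$ is rotation invariant, with $\mathbb E\|\theta\|^2=1$. Let $\theta_\perp$ be its component orthogonal to the support inputs. Negating $\theta_\perp$ preserves the conditional law of $\theta$ and leaves the support labels unchanged. Therefore $\mathbb ER^2\ge\mathbb E(x_0^\top\theta_\perp)^2=1-N/d$.

(b) The dissipation argument for (6) below also applies to the linearized flow and gives $|\Delta_t|^2\lesssim t$. By Lemma 1 and (9), its predictor has population norm $\widetilde O((1+\sqrt t)\delta)=o(1)$. Since $\|f^\star\|_P=1$, the claim follows.

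(c) Expanding the square,
$$\mathcal L(W)\ge\|\xi\|_M^2+2\langle\xi,f^\star\rangle_M-2\mu\sup_{\|w\|\le d^2}|\Psi_\xi(w)|.$$
The first two terms sum to $\sigma^2+o(1)$. Given tasks satisfying Lemma 5(a,b), each $\Psi_\xi(w)$ is Gaussian with variance $\widetilde O(1/M)$, and $\Psi_\xi$ is $d^{O(1)}$-Lipschitz. A net of size $e^{O(d\log d)}$ bounds the supremum by $\widetilde O(\sqrt{d/M})$. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 1

The two population bounds are Lemma 6 with $W=W_0$. Markov's inequality then bounds $\|f_0\|_M$.

**Upper bound on $K$.** Let $\Theta_m$ be the matrix with columns $\nabla\phi(w_j^0;z_m)$. Then $K_{ml}=\langle\Theta_m,\Theta_l\rangle/M$, in the inner product of $|\cdot|$.

On each training task, $h$ is odd and, by Lemma 5, $\widetilde O(\sqrt{d/N})$-Lipschitz. Gaussian concentration in $w_j^0$ gives $|h(w_j^0)|\lesssim N^{-1/2}$ for all $j$ and $m$. Hence $\|\nabla\phi(w_j^0;z_m)\|\lesssim\sqrt{d/N}$. So w.h.p. every $|\Theta_m|^2$ is at most a deterministic number $R\lesssim\mu d/N$.

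Replace $\Theta_m$ by zero if it violates this bound, which w.h.p. changes nothing. Given $W_0$, the resulting vectors are i.i.d. Their second moment operator $\Sigma$ satisfies $\operatorname{Tr}\Sigma\le R$, and the population bound gives $\|\Sigma\|\lesssim\mu/d$. The matrix Chernoff inequality yields
$$\|K\|\lesssim\mu/d+R/M\lesssim1/\tau.$$

**The diagonal.** The vector $\nabla\phi$ is a linear combination of the $N+1$ inputs. Keeping only the coefficients of the support inputs, Lemma 5(b) gives
$$\|\nabla\phi(w;z_m)\|^2\ge\frac d{2N^2}\sum_{n=1}^Ny_n^2\,\psi(w^\top x_0)^2\psi'(w^\top x_n)^2.$$
For $w=w_j^0$, the pair $(w^\top x_0,w^\top x_n)$ is Gaussian with covariance $I_2+o(1)$. By Hoeffding's inequality, the average of $\psi^2\psi'^2$ over $j$ exceeds a positive constant, for all $m$ and $n$. With Lemma 5(a), this gives $K_{mm}\ge c_0/\tau$.

**Decay of the noise.** The off-diagonal part $K'$ of $K$ satisfies
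$$\mathbb E\big[\|K'\|_{\rm F}^2\mid W_0\big]\le\operatorname{Tr}\Sigma^2\lesssim\mu^2/N.$$
Since $K\succeq(c_0/\tau)I+K'$, the number of eigenvalues of $K$ below $c_0/(2\tau)$ is at most $C\tau^2\|K'\|_{\rm F}^2$. W.h.p. this is $\widetilde O(M^2N/d^2)$.

The noise $\xi$ is independent of $K$. By Markov's inequality, its projection on these eigenvectors has squared $\|\cdot\|_M$ norm $\widetilde O(MN/d^2)$. On the orthogonal complement, the squared norm contracts by $e^{-c_0t/\tau}$. ∎

### C.2 Proof of Lemma 2

The function $Q_W-F$ has weight $\widetilde O(T)$. By Lemma 7(b), there is a set $S$ with $|S|\lesssim d$ and
$$\big|\,\|(Q_W-F)1_{S^c}\|_M^2-\|Q_W-F\|_P^2\,\big|\lesssim T^2\delta.$$
Lemma 1 gives $\|f_0+J_0\Delta\|_P^2\lesssim T\delta^2$. Together with (3), this proves the first claim.

On $S$, inequality (5) and Lemma 5(c) give
$$\|Q_W1_S\|_M^2\lesssim\frac\mu M\sum_{m\in S}|\Delta|_{z_m}^2\lesssim\frac{\mu d}M|\Delta|^2=\frac N\tau|\Delta|^2.$$
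Lemma 5(a,c) also gives $\|F1_S\|_M^2\lesssim d/M$. Finally, $\|f_0+J_0\Delta\|_M^2\lesssim\delta^2+|\Delta|^2/\tau$ by Lemma 1. Adding these bounds proves the second claim. ∎

### C.3 Proof of Lemma 3

Condition on the tasks and on $W_0$. Then $\xi_t$ is centered Gaussian with covariance at most $\sigma^2I$. The quantities below are $d^{O(1)}$-Lipschitz in $t$, so it suffices to bound them on a time grid of polynomial size.

**The Hessian.** We have $\|\xi_t\|_\infty\lesssim1$. For $\varphi\in\mathcal D$ and its clipped version $\bar\varphi$, Lemma 7(a) gives $|\langle\xi_t,\varphi-\bar\varphi\rangle_M|\lesssim d/M$. The variable $\langle\xi_t,\bar\varphi\rangle_M$ is Gaussian with variance $\widetilde O(1/M)$. A union bound over the net in the proof of Lemma 7 gives $\|\nabla^2\Psi_{\xi_t}\|_\infty\lesssim\delta$.

Applying this bound to each column yields
$$|(J_W-J_0)^*\xi_t|\lesssim\delta|\Delta|,\qquad \max_j\|D_{t,j}\|\lesssim\delta.$$
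Lemma 1 also gives $|D_t|\lesssim1$.

**The velocity is spread out.** Fix a unit vector $q$. The vector $\sqrt\alpha D_t^\top q$ is Gaussian, and its covariance has norm at most $\sigma^2\|K\|/M\lesssim1/M$. By (4) and Lemma 5(c), its expected squared norm is at most
$$\frac{\sigma^2\alpha}M\sum_j\|q^\top\nabla\phi(w_j^0;\cdot)\|_M^2\lesssim\frac\mu M.$$
Gaussian concentration and a $\frac14$-net of the sphere give $\sqrt\alpha\|D_t\|\lesssim\sqrt{d/M}\le\delta$.

Likewise, for each training input $x$, the variable $x^\top D_{t,j}$ has variance $\widetilde O(d/M)$. Hence $\max_m|D_t|_{z_m}^2\lesssim\mu d/M\le1$.

**Conclusion.** Let $F=(J_W-J_0)D_t$. Lemma 6 now gives $\|F\|_P\lesssim T\delta$, and $F$ has weight $\widetilde O(\sqrt T)$. Take $S$ from Lemma 7(b). Then $\|F1_{S^c}\|_M^2\lesssim T^2\delta^2+T\delta$. By (5) and Lemma 5(c),
$$\|F1_S\|_M^2\lesssim\frac1M\sum_{m\in S}|\Delta|_{z_m}^2|D_t|_{z_m}^2\lesssim\frac{Td}M.$$
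The sum is $\widetilde O(T^2\delta)$. ∎

### C.4 The energy inequality

Along the flow, $\dot{\mathcal L}=-2|\dot W|^2$ and $\mathcal L(W_0)\lesssim1$. Cauchy–Schwarz, (4) and Lemma 5(c) give
$$|\Delta_t|^2\le t\int_0^t|\dot W|^2\lesssim t,\qquad \|\dot w_j\|\lesssim\|r\|_M\lesssim1.\tag{6}$$
In particular, $W_t$ is admissible for $t\le d$.

Fix $s\le t\le d$ and let $T=1+t$. For $u\in[s,t]$, put $J=J_{W_u}$ and
$$e_u=r(W_u)-\xi_{u-s},\qquad U_u=\Delta_u-\int_0^{u-s}D_v\,dv.$$
Since $\xi_{u-s}=\xi-J_0\int_0^{u-s}D_v\,dv$, we have on the training tasks
$$e_u=f^\star-f_0-J_0U_u-Q_{W_u}.\tag{7}$$
Differentiating the definitions gives
$$\dot U=J^*e+(J-J_0)^*\xi_{u-s},\qquad \dot e=-J\dot U-(J-J_0)D_{u-s}.$$
Take the inner product of the second equation with $e$, and use the first to eliminate $J^*e$. This yields
$$\frac d{du}\|e\|_M^2+|\dot U|^2\le|(J-J_0)^*\xi_{u-s}|^2+2\|e\|_M\,\|(J-J_0)D_{u-s}\|_M.$$

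At $u=s$ we have $e_s=f^\star-f_{W_s}$, so Lemma 2 gives $\|e_s\|_M^2\lesssim\epsilon$. Integrate the last display, apply Lemma 3, and absorb the factor $\sup_u\|e_u\|_M$ by Young's inequality. We obtain
$$\sup_u\|e_u\|_M^2+\int_s^t|\dot U|^2\lesssim\epsilon+T^2\delta^2+T^4\delta\lesssim\epsilon.\tag{8}$$

The training bound follows from $\mathcal L(W_t)\le2\|e_t\|_M^2+2\|\xi_{t-s}\|_M^2$ and Lemma 1.

For the risk, (6) and (8) give $|U_t|^2\lesssim s+t\epsilon$. Hence $\|J_0U_t\|_M^2\lesssim(1+t/\tau)\epsilon$. By (7), $\|f^\star-Q_{W_t}\|_M^2$ obeys the same bound, and Lemma 2 transfers it to $\mathcal E(W_t)$. All the events used are uniform in $s$ and $t$. ∎

## D Proof of Theorem 1

The hypotheses imply Assumption 3 for large $d$, together with
$$\delta\le2\tau^{-7},\qquad \mu\ge d^{\gamma-\nu}\ge N^2,\qquad N/\tau\le1/N,\qquad MN/d^2\le1/N.\tag{9}$$
Apply Theorem 2 at the time $s$ of Lemma 4. For $t\le N\tau\le\tau^{3/2}$, (9) gives $\epsilon\lesssim1/N$. For $t\ge\tau\log^2d$, the exponential term is below $1/N$. This proves Theorem 1 once Lemma 4 is established.

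### D.1 Proof of Lemma 4

Set $\eta=N^{-1/2}$, $\ \rho=2\bar c^2/k$ and $t_*=\rho^{-1}\log d$. The logarithmic factors hidden below do not depend on $C_0$. We take $C_0$ so large that every term $\widetilde O(\eta)$ that occurs is $o(1)$. Define
$$a_j=B^\top w_j,\qquad A=\sqrt\alpha B^\top W,\qquad \Lambda=\bar c^2AA^\top,\qquad \Pi=I-BB^\top.$$

Let $s$ be the first time at which one of the following holds:
$$t=t_*,\qquad \max_j\|a_j\|=\mu^{-1/4},\qquad \lambda_{\max}(\Lambda)=2,\qquad \lambda_{\min}(\Lambda)=1.$$
By Lemma 5(d), the last three quantities start below these thresholds. We work on $[0,s]$. There, (6) and Lemma 5(d) show that $|\Delta|$, $\sqrt\alpha\|W\|$ and $\|\alpha WW^\top\|_{\rm F}$ are all $\widetilde O(1)$.

Let $c(w)=\mathbb E_x\psi'(w^\top x)$, so that $\mathbb E_x[x\psi(w^\top x)]=c(w)w$. This function is bounded, Lipschitz and equal to $\bar c$ on the unit sphere. Write $c_j=c(w_j)$.

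**Step 1: the field acting on a neuron.** Put $Z=\alpha\sum_jc_j^2w_ja_j^\top$, so that $\|Z\|\lesssim1$. Given $(x_0,\beta)$, the prediction $f_W$ is an average of $N$ independent terms. By Lemma 6, it is within $\widetilde O(\eta)$ in $\|\cdot\|_P$ of its conditional mean
$$F_Z+\alpha\sum_jc_j(a_j^\top\beta)\tilde\psi_j(x_0),\qquad \tilde\psi_j(x)=\psi(w_j^\top x)-c_jw_j^\top x.$$

The function $\tilde\psi_j$ has no Hermite component of degree below two, and its $L^2$ norm is at most $C\|w_j\|$. Hence $|\mathbb E\tilde\psi_j\tilde\psi_l|\le C(w_j^\top w_l)^2$. The last sum therefore has squared norm at most $C\mu^{-1/2}\|\alpha WW^\top\|_{\rm F}^2\lesssim\eta^2$. With Lemma 2 and (9),
$$\|f_W-F_Z\|_P+\|f_W-F_Z\|_M\lesssim\eta.\tag{10}$$

For any $Z$, define
$$\Phi_Z(w)=\mathbb E[F_{B-Z}\,\phi(w;\cdot)]=\frac{c(w)^2}k\,w^\top(B-Z)B^\top w.$$
The residual is $r=\xi+(f^\star-f_W)$, and $\|f^\star-f_W\|_\infty\lesssim\mu$ on the sample. Apply Lemma 3 at time zero to $\xi$, and Lemma 7(c) with $F=F_{B-Z}$ to $f^\star-f_W$. By (9) and (10),
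$$\|\nabla^2(\Psi_r-\Phi_Z)\|_\infty\lesssim\eta.\tag{11}$$

**Step 2: the nuisance directions stay small.** Consider the matrix with columns $\nabla(\Psi_r-\Phi_Z)(w_j)$. If the gradients are evaluated at $w_j^0$ instead, Lemma 1 and duality bound its norm $|\cdot|$ by $\widetilde O(\tau^{-1/2}+\sqrt{\mu/d})$. By (11), moving from $w_j^0$ to $w_j$ adds $\widetilde O(\eta|\Delta|)$. So its norm is $\widetilde O(\eta)$.

Next,
$$\nabla\Phi_Z(w_j)=\frac{c_j^2}k\big((B-Z)a_j+B(B-Z)^\top w_j\big)+\frac{w_j^\top(B-Z)a_j}k\nabla(c^2)(w_j).$$
The last terms form a matrix whose norm $|\cdot|$ is at most $C\mu^{-1/4}\sqrt\alpha\|(B-Z)^\top W\|_{\rm F}\lesssim\eta$. Let $\tilde A$ have columns $c_j^2a_j$, so that $Z=\alpha W\tilde A^\top$. Projecting (2) gives
$$\Big|\frac d{dt}\Pi W+\frac\alpha k\,\Pi W\tilde A^\top\tilde A\Big|\lesssim\eta.$$
Since $\tilde A^\top\tilde A\succeq0$, the linear part of this equation does not increase the operator norm. Hence
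$$\sqrt\alpha\|\Pi W\|\lesssim\eta,\qquad \|\Pi Z\|\lesssim\eta.\tag{12}$$

Also, by Cauchy–Schwarz,
$$\|B^\top Z-\Lambda\|\le C\mu^{-1/4}\|A\|_{\rm F}\Big(\alpha\sum_j(\|w_j\|-1)^2\Big)^{1/2}\lesssim\eta.$$
Thus $\|Z-B\Lambda\|\lesssim\eta$. The moment bound on $\mathcal D$ gives $\|\nabla^2(\Phi_Z-\Phi_{Z'})\|_\infty\le C\|Z-Z'\|$. So (10) and (11) imply, for $H_t=\Psi_r-\Phi_{B\Lambda}$ and a deterministic $\eta_1$ with $\eta\le\eta_1\lesssim\eta$,
$$\sqrt{\mathcal E(W_t)}\lesssim\eta+\|I-\Lambda\|,\qquad \|\nabla^2H_t\|_\infty\le\eta_1,\qquad \|\nabla^2\Psi_r\|_\infty\le C.\tag{13}$$
The last bound has no logarithmic factor, because $\|\Lambda\|\le2$.

Now $\|\dot w_j\|\le C\|a_j\|+\eta_1\|w_j\|$, so $\big|\|w_j\|-1\big|\lesssim\eta$ for all $j$. Consequently
$$\dot w_j=\rho B(I-\Lambda)a_j+\nabla H_t(w_j)+\widetilde O(\eta)\|a_j\|.\tag{14}$$

**Step 3: leaving out one neuron.** Let $W^{(j)}_t$ solve (2) from $W_0$ with column $j$ replaced by zero. Define $H^{(j)}_t$ from it by the same formula as $H_t$. Both are independent of $w_j^0$. The argument for (6) shows that $W_t^{(j)}$ is admissible.

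Suppose $|W_t-W_t^{(j)}|\le d^{-10}$. On the segment between these matrices, each residual changes by $\widetilde O(\sqrt{\mu d}\,d^{-10})$. By (4) and Lemma 5(c), $\nabla^2\Psi_r$ changes by $o(d^{-9})$. The second derivative of $\mathcal L/2$ in a direction $V$ is
$$\|J_WV\|_M^2-\alpha\sum_lv_l^\top\nabla^2\Psi_r(w_l)v_l.$$
By (13), it is at least $-C|V|^2$ on the segment. So the distance between the two flows grows at exponential rate at most $C$.

This distance starts below $2\sqrt{\mu/p}$, and $e^{Ct_*}=d^{C/\rho}$. For $C_1$ large, it therefore stays below $d^{-10}$ on $[0,s]$. It follows that
$$\|\nabla^2(H_t-H_t^{(j)})\|_\infty\le d^{-9}.\tag{15}$$

Let $\pi$ be the projection onto the ball of radius $2$. For $t\le t_*$, define $G_t=(\nabla H_t^{(j)})\circ\pi$ if $\|\nabla^2H_t^{(j)}\|_\infty\le2\eta_1$, and $G_t=0$ otherwise. This field is odd, $2\eta_1$-Lipschitz and independent of $w_j^0$. By (13) and (15), $\|G_t(w_j)-\nabla H_t(w_j)\|\le2d^{-9}$ on $[0,s]$.

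Let $\tilde w_j$ solve
$$\frac d{dt}\tilde w_j=\Pi G_t(\tilde w_j),\qquad \tilde w_j(0)=\Pi w_j^0.$$
Since $e^{2\eta_1t_*}\le2$, the map $w_j^0\mapsto B^\top G_t(\tilde w_j(t))$ is odd and $4\eta_1$-Lipschitz. By the Poincaré inequality, its expected squared norm is at most $16k\eta_1^2/d$. Its norm in $L^2[0,t_*]$ is a $4\eta_1\sqrt{t_*}$-Lipschitz function of $w_j^0$.

Put $\chi_j(t)=\|B^\top G_t(\tilde w_j(t))\|+2d^{-9}$. Gaussian concentration and a union bound give, w.h.p.,
$$\max_j\|\chi_j\|_{L^2[0,t_*]}\lesssim\eta/\sqrt d.\tag{16}$$
This is smaller than the initial overlap $d^{-1/2}$, which resolves T3.

**Step 4: growth of each neuron.** Let $v_j=w_j-\tilde w_j$. Then $B^\top v_j=a_j$ and $\|v_j(0)\|\lesssim d^{-1/2}$. By (14),
$$\|\dot v_j-\rho B(I-\Lambda)B^\top v_j\|\le\widetilde O(\eta)\|v_j\|+\chi_j.\tag{17}$$
Define $\ell_t=\exp\big(\rho\int_0^t(1-\lambda_{\min}(\Lambda))\big)\ge1$. Gronwall's inequality and (16) give
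$$\|a_j\|\le\|v_j\|\lesssim\ell_t/\sqrt d.\tag{18}$$

**Step 5: growth of the signal.** Multiply (17) by $B^\top$ and collect the columns. Using (16) and (18), we get
$$\dot A=\rho(I-\bar c^2AA^\top)A+E,\qquad \|E\|\le\omega(t)\,\ell_t\sqrt{\mu/d},\qquad \int_0^s\omega\lesssim\eta.$$
Here $\omega(t)\lesssim\eta+\big(\frac dp\sum_j\chi_j(t)^2\big)^{1/2}$.

The ordered singular values $\varsigma_i$ of $A$ are Lipschitz in time. By Weyl's inequality, almost everywhere,
$$|\dot\varsigma_i-\rho(1-\bar c^2\varsigma_i^2)\varsigma_i|\le\|E\|.$$
For the smallest one, this gives $\frac d{dt}(\varsigma_{\min}/\ell_t)\ge-\omega\sqrt{\mu/d}$. By Lemma 5(d),
$$\varsigma_{\min}\ge\tfrac12\ell_t\sqrt{\mu/d}.$$

This bound has two consequences. First, $\ell_t\le C\sqrt{d/\mu}$, so (18) gives $\max_j\|a_j\|\lesssim\mu^{-1/2}$. The second stopping condition therefore does not occur.

Second, $\|E\|\le2\omega\varsigma_i$ for every $i$. So $u_i=1/(\bar c^2\varsigma_i^2)$ satisfies
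$$\dot u_i=-2\rho(u_i-1)+\omega_iu_i,\qquad |\omega_i|\le4\omega.$$
Solving this linear equation gives
$$u_i(t)=(1+\widetilde O(\eta))\big(1+(u_i(0)-1)e^{-2\rho t}\big),\qquad 1\le u_i(0)\le Cd.$$
The eigenvalues of $\Lambda$ are the numbers $1/u_i$. They are at most $1+\widetilde O(\eta)$, which excludes the third stopping condition.

Hence either $\lambda_{\min}(\Lambda_s)=1$, or $s=t_*$ and $u_i(0)e^{-2\rho s}\le C/d$. In both cases $\|\Lambda_s-I\|\lesssim\eta$. The two claims now follow from (13) and (12). ∎

## E Auxiliary Lemmas

### E.1 Concentration inequalities

We use the following standard results.

- For a standard Gaussian vector $x$, the Poincaré inequality gives $\mathbb EF(x)^2\le\mathbb E\|\nabla F(x)\|^2$ for odd $F$. An $L$-Lipschitz function deviates from its mean by more than $Lu$ with probability at most $2e^{-u^2/2}$ [4].
- The singular values of an $n\times n'$ standard Gaussian matrix, $n\le n'$, lie within $\sqrt n+u$ of $\sqrt{n'}$ with probability at least $1-2e^{-u^2/2}$ [24].
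- Let $X_m\succeq0$ be independent $n\times n$ matrices with $\|X_m\|\le R$, and let $a=\|\sum_m\mathbb EX_m\|$. Then $\mathbb P(\|\sum_mX_m\|\ge u)\le n(ea/u)^{u/R}$ for $u\ge ea$ [23].

**Lemma 5 (Regularity of the sample).** *W.h.p. the following hold.*

*(a) On every training task, $Y\le\log d$ and $\sum_{n\ge1}y_n^2\ge\sigma^2N/2$. Also $\|\xi\|_M\le2\sigma$.*

*(b) The $(N+1)\times d$ input matrix of every training task has singular values $(1+o(1))\sqrt d$.*

*(c) For every set $S$ of training tasks, $\|\sum_{m\in S}\Xi_m\|\le C(d+|S|\log d)$.*

*(d) We have $\sqrt\alpha\|W_0\|\le3\sqrt{\mu/d}$ and $\max_j\big|\|w_j^0\|-1\big|\lesssim d^{-1/2}$. Under Assumption 4, $\max_j\|B^\top w_j^0\|\lesssim d^{-1/2}$, and $\sqrt\alpha B^\top W_0$ has singular values $(1+o(1))\sqrt{\mu/d}$.*

*Proof.* Parts (a), (b) and (d) follow from subGaussian tails and the results above. For the lower bound in (a), condition on the clean labels. A noncentral chi-square variable stochastically dominates a central one, so the failure probability per task is at most $e^{-N/16}$.

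For (c), fix a unit vector $q$. The variable $\|q\|_z^2/2$ is a convex combination of $\chi_1^2$ variables, so $\mathbb E\exp(\|q\|_z^2/8)\le\sqrt2$. Therefore
$$\mathbb P\Big(\sum_{m\in S}\|q\|_{z_m}^2\ge u\Big)\le2^{|S|/2}e^{-u/8}.$$
Take a union bound over a $\frac14$-net of size $9^d$ and over the at most $M^{|S|}$ sets of each size. ∎

### E.2 Other supporting lemmas

**Lemma 6 (Population bounds).** *Let $\kappa_W(x,x')=\alpha\sum_j\psi(w_j^\top x)\psi(w_j^\top x')$. On the event of Lemma 5(d), for all $W$ and $V$,*
$$\|f_W\|_P\le\|y_1\kappa_W(x_0,x_1)\|_P\lesssim\mu/\sqrt d+|\Delta|^2,$$
$$\|J_WV\|_P\lesssim\sqrt{\mu/d}\,|V|+|\Delta|\Big(\sqrt\alpha\|V\|+(1+|\Delta|)\max_j\|v_j\|\Big).$$

*Proof.* For any kernel $\kappa$, use Minkowski's inequality and split on the event $|y_1|\le\log d$. This gives
$$\Big\|\frac1N\sum_ny_n\kappa(x_0,x_n)\Big\|_P\le\|y_1\kappa(x_0,x_1)\|_P\le(\log d)\|\kappa\|_{L^2}+d^{-10}\|\kappa\|_{L^4}.\tag{19}$$

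Let $\mathcal S_W$ and $\mathcal S'$ map $\mathbb R^p$ into Gaussian $L^2$, with columns $\sqrt\alpha\,\psi(w_j^\top x)$ and $\sqrt\alpha\,\psi'(w_j^\top x)v_j^\top x$ respectively. Their ranges consist of odd functions. The Poincaré inequality gives
$$\|\mathcal S_W\|\le C\sqrt\alpha\|W\|,\qquad \|\mathcal S'\|\le C\sqrt\alpha\big(\|V\|+\|W\|\max_j\|v_j\|\big).$$
Summing over columns gives the Hilbert–Schmidt bounds
$$\|\mathcal S_W\|_{\rm HS}\le C\sqrt\mu,\qquad \|\mathcal S_W-\mathcal S_{W_0}\|_{\rm HS}\le C|\Delta|,\qquad \|\mathcal S'\|_{\rm HS}\le C|V|.$$

The $L^2$ norm of a kernel is the Hilbert–Schmidt norm of its operator. The operator of $\kappa_W$ is $\mathcal S_W\mathcal S_W^*$. Expanding around $\mathcal S_{W_0}$ bounds this norm by $C(\mu/\sqrt d+\sqrt{\mu/d}\,|\Delta|+|\Delta|^2)$, and the middle term is absorbed by the other two.

The function $J_WV$ has the form in (19), with operator $\mathcal S'\mathcal S_W^*+\mathcal S_W\mathcal S'^*$. Moreover,
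$$\|\mathcal S'\mathcal S_W^*\|_{\rm HS}\le\|\mathcal S'\|_{\rm HS}\|\mathcal S_{W_0}\|+\|\mathcal S'\|\,\|\mathcal S_W-\mathcal S_{W_0}\|_{\rm HS}.$$
The two kernels have $L^4$ norms at most $C\mu$ and $C\sqrt\mu|V|$. Apply (19) and use $\sqrt\alpha\|W\|\le3+|\Delta|$. ∎

**Lemma 7 (Uniform bounds).** *Let $\bar\varphi$ denote $\varphi$ clipped to $[-L,L]$, where $L=\log^5d$. W.h.p. the following hold.*

*(a) For all $\varphi,\varphi'\in\mathcal D$,*
$$\frac1M\sum_m|\varphi-\bar\varphi|(z_m)\lesssim\frac dM,\qquad |\langle\bar\varphi,\bar\varphi'\rangle_M-\langle\varphi,\varphi'\rangle_P|\lesssim\delta.$$

*(b) For every $F$ of weight at most $\Gamma$, there is a set $S$ with $|S|\lesssim d$ and*
$$\big|\|F1_{S^c}\|_M^2-\|F\|_P^2\big|\lesssim\Gamma^2\delta.$$

*(c) For every such $F$ and every $b\in\mathbb R^M$,*
$$\big\|\nabla^2\big(\Psi_b-\mathbb E[F\phi]\big)\big\|_\infty\lesssim\|b-F\|_M+\frac dM\|b\|_\infty+\Gamma\delta.$$

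*Proof.* (a) For $\|q\|\le1$, apply Lemma 5(c) to $S=\{m:\|q\|_{z_m}^2>\log^2d\}$. The term $C|S|\log d$ is at most half of $\sum_{m\in S}\|q\|_{z_m}^2$, so this sum is at most $2Cd$. On the sample,
$$|\varphi(z_m)|\le C(\log d)\big(1+\max\{\|q\|_{z_m}^2,\|q'\|_{z_m}^2\}\big).$$
Clipping can therefore act only where this maximum exceeds $\log^2d$. This proves the first bound.

The dictionary has $O(d)$ parameters, each of size at most $d^2$. Its elements are $d^{O(1)}$-Lipschitz in these parameters, both on the sample and in $L^2$. So it has a net of mesh $d^{-10}$ and size $e^{O(d\log d)}$. Hoeffding's inequality over pairs from the net gives
$$|\langle\bar\varphi,\bar\varphi'\rangle_M-\langle\bar\varphi,\bar\varphi'\rangle_P|\lesssim\sqrt{d/M}.$$
Finally, $\mathbb P(|\varphi|>L)$ is smaller than any fixed negative power of $d$. The fourth moment bound then gives $\|\varphi-\bar\varphi\|_P\le1/d$, which proves the second bound.

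(b) Form $\bar F$ by clipping each dictionary element in the representation of $F$. By (a),
$$|\bar F|\le L\Gamma,\qquad \big|\|\bar F\|_M^2-\|F\|_P^2\big|\lesssim\Gamma^2\delta,\qquad \frac1M\sum_m|F-\bar F|(z_m)\lesssim\frac{\Gamma d}M.$$
The set $S=\{m:|F-\bar F|(z_m)>\Gamma\}$ therefore has size $\widetilde O(d)$. Outside $S$ we have $|F^2-\bar F^2|\le(2L+1)\Gamma|F-\bar F|$. Also $\|\bar F1_S\|_M^2\lesssim\Gamma^2d/M$. Combining these bounds proves (b).

(c) For $\varphi=q^\top\nabla^2\phi(w;\cdot)q'$, write
$$\langle b,\varphi\rangle_M=\langle b,\varphi-\bar\varphi\rangle_M+\langle b-F,\bar\varphi\rangle_M+\langle F-\bar F,\bar\varphi\rangle_M+\langle\bar F,\bar\varphi\rangle_M.$$
The first three terms are $\widetilde O(\|b\|_\infty d/M)$, $\ \widetilde O(\|b-F\|_M)$ and $\widetilde O(\Gamma d/M)$. By (a), the last is $\langle F,\varphi\rangle_P+\widetilde O(\Gamma\delta)$. Take the supremum over $w,q,q'$. ∎
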